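# Linear Anonymous Averaging and Optimization over Directed Graphs: Stretched-Exponential Lower Bounds

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study how many rounds distributed averaging and optimization need on a fixed, strongly connected directed network of at most $N$ anonymous agents. We consider deterministic algorithms that are linear, or only differentiable, in the data. They may use negative and time-varying coefficients, unlimited memory, and any data-independent adaptation of the weights. Suppose that agents see row- and column-stochastic weights only through weighted sums, and that nonzero weights are at least $1/N$. We show that every such algorithm needs $N^{\Omega(\sqrt N)}$ rounds, in the worst case, to reach constant relative accuracy. For averaging this is sharp: with exact arithmetic, a linear algorithm succeeds in $N^{O(\sqrt N)}$ rounds. If instead the weights are uniform and agents know their degrees and read each message separately, we prove a lower bound of $2^{\Omega((N/\log N)^{1/3})}$ rounds, already for degrees at most two. Both lower bounds extend to constrained convex optimization.

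## I. Introduction

We consider agents that minimize a sum of private convex functions over a common convex set while communicating along one-way links. Guarantees for this problem are usually rates in the iteration count $k$, with the network absorbed into a constant. For example, [1] analyzes the Directed-Distributed Projected Subgradient (D-DPS) method at the rate $O(\ln k/\sqrt k)$ known for undirected graphs, and concludes that direction costs nothing in speed. That analysis, however, inherits from surplus consensus [2] a gain below $(20+8n)^{-n}$ for $n$ agents. We ask whether constants of this kind belong to the method or to the problem.

**Undirected Graphs:** Agents that know a bound $N$ on their number can average to constant accuracy by a linear iteration in nearly linear time, and the corresponding subgradient method scales polynomially [3]. The closest precedent for our results is the $\Omega(n^2)$ lower bound of [4], for smooth algorithms that store one number per agent.

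**Directed Graphs:** Push-sum [5] underlies subgradient-push [6] and Push-DIGing [7]. Other methods use weight balancing [8], or a row-stochastic and a column-stochastic matrix together [1], [9], [10]. Their general guarantees involve constants such as $n^n$; see the survey [11]. The lower bound in [12] is expressed through the spectral gap and the skewness of the weights, for gaps of at least $1/n$. Linear time is possible with private random bits [13], or when agents collect and compare exact input values [14], [15]. The iterations above do neither. We know of no published superpolynomial lower bound that covers them together with their possible accelerations.

The main contribution of this paper is such a bound, for all deterministic anonymous algorithms that are linear or differentiable in the data.

- With general weights, seen only through weighted sums, $N^{\Omega(\sqrt N)}$ rounds are necessary (Theorem 1).
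- With uniform weights and known degrees at most two, $2^{\Omega((N/\log N)^{1/3})}$ rounds are necessary (Theorem 2).
- Both bounds hold for problem P1 below, and hence for D-DPS, subgradient-push and push-pull (Corollary 1).

Theorem 3 shows that Theorem 1 is sharp up to the constant in the exponent. We do not know the sharp exponent for uniform weights.

Signed coefficients can amplify rare paths, so a slow-mixing argument does not prove these bounds. We use the polynomial method [16] instead. The new step is a family of networks in which the depth of a bottleneck varies, while every linear algorithm sees only a polynomial in one parameter. We borrow views and quotients from [17], [18], and the Doob transform from Markov chain theory [19]. The matching algorithm uses Schur complements of Eulerian Laplacians [20], layering [21], and a budgeted recursion similar in spirit to [22].

**Notation:** Vectors are bold, and $\mathbf 1$ is the all-ones vector. The $\mathbf e_s$ are unit row vectors. The bracket $[P]$ is $1$ if $P$ holds and $0$ otherwise. Matrix norms are induced norms, and implied constants are absolute.

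## II. Problem Formulation and Algorithms

Consider $n\ge2$ agents on a fixed directed graph. Let $A=\{a_{ij}\}$ be row-stochastic and $B=\{b_{ij}\}$ column-stochastic, with $a_{ij},b_{ij}>0$ exactly when $j$ sends to $i$. The agents wish to solve

$$\text{P1}:\qquad\text{minimize } f(x)=\sum_{i=1}^n f_i(x)\quad\text{subject to } x\in\mathcal X .$$

For $f_i(x)=\frac12(x-c_i)^2$ and $\mathcal X=\mathbb R$, this means computing the mean $\bar c$ of the inputs $c_i$. We treat averaging first and return to P1 in Section III-E.

**Assumption 1.** The graph is strongly connected, $n\le N$, and all nonzero weights are at least $1/N$. The agents know $N$.

**Assumption 2.** The agents run the same deterministic program in synchronous rounds. They have no identifiers or link numbers. Apart from its input, agent $i$ starts only with a label $\ell_i$.

We use two families of networks satisfying Assumption 1.

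- $\mathcal W_N$ allows arbitrary weights, and all labels are equal.
- $\mathcal E_N$ consists of simple digraphs with in- and out-degrees at most two. Here $a_{ij}=1/d_i^{\rm in}$, $b_{ij}=1/d_j^{\rm out}$ on edges, and $\ell_i=(d_i^{\rm in},d_i^{\rm out})$.

### A. Algorithms

The *view* of agent $i$ is defined by $\sigma_i^0=\ell_i$ and

$$\sigma_i^{k+1}=\Big(\sigma_i^k,\ \sum_j a_{ij}\delta_{\sigma_j^k},\ \sum_j b_{ij}\delta_{\sigma_j^k}\Big),$$

where $\delta_\sigma$ is a point mass. It records everything that can be learned through weighted sums without using the inputs, including the time and the push-sum denominators. On $\mathcal E_N$ it records the entire multiset of in-neighbors' views, and therefore also the balancing weights of [8].

A *linear algorithm* keeps vectors of any finite dimension, with $\mathbf z_i^0=\Gamma(\sigma_i^0)c_i$ and

$$\mathbf z_i^{k+1}=\Gamma_0(\sigma_i^{k+1})\mathbf z_i^k+\sum_j\Big(a_{ij}\Gamma_1(\sigma_i^{k+1},\sigma_j^k)+b_{ij}\Gamma_2(\sigma_i^{k+1},\sigma_j^k)\Big)\mathbf z_j^k. \tag{1}$$

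The real matrices $\Gamma,\Gamma_0,\Gamma_1,\Gamma_2$ are arbitrary functions of their arguments and of $N$. The output $x_i^k$ is the first coordinate of $\mathbf z_i^k$. The algorithm *fails at round $k$* on a network if $|x_i^k-1|>1/4$ for some agent $i$ and some input $\mathbf c\in[0,2]^n$ with $\bar c=1$.

In a *differentiable algorithm*, $\mathbf z_i^0$ is a function of $(\sigma_i^0,c_i)$. The state $\mathbf z_i^{k+1}$ is a function of $\sigma_i^{k+1}$, $\mathbf z_i^k$, and the $a$- and $b$-weighted sums of a vector function of $(\sigma_i^{k+1},\sigma_j^k,\mathbf z_j^k)$. On $\mathcal E_N$, it may depend on the whole multiset of received pairs $(\sigma_j^k,\mathbf z_j^k)$. These maps must be differentiable in the inputs and states along the run with $\mathbf c=\mathbf 0$.

In that run, states are functions of views. By the chain rule and symmetry among equal views, the derivative of a differentiable algorithm at $\mathbf c=\mathbf 0$ has the form (1).

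### B. Preliminaries

A partition of the agents into *classes* is *regular* if labels are constant on classes and, for all classes $C,C'$, the sums $\sum_{j\in C'}a_{ij}$ and $\bar B_{CC'}=\sum_{j\in C'}b_{ij}$ do not depend on $i\in C$. These numbers and labels form the *quotient*.

**Lemma 1.** *For a regular partition:*

(a) *an agent's views depend only on its class and the quotient;*

(b) *if $\bar B$ is irreducible, then $B\mathbf v=\mathbf v$ for a positive vector $\mathbf v$ that is constant on classes. In that case the graph is strongly connected whenever it is connected as an undirected graph.*

*Proof.* Part (a) follows by induction on $k$. For (b), the class sizes form a positive left eigenvector of $\bar B$ with eigenvalue one. The Perron–Frobenius theorem gives $\mathbf v$. The numbers $b_{ij}v_j$ form a positive circulation, so every edge lies on a directed cycle. ∎

Markov's inequality states that a real polynomial $g$ of degree at most $k$ satisfies $\max_{[0,1]}|g'|\le2k^2\max_{[0,1]}|g|$. The next consequence follows an argument of [23].

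**Lemma 2.** *Let $q$ be a polynomial of total degree at most $k$ on a compact box $\mathcal K$. Let $\mathcal S\subseteq\mathcal K$ meet $(1-\tau)\mathbf z+\tau\mathcal K$ for every $\mathbf z\in\mathcal K$, where $0<\tau\le1$ and $8k^2\tau\le1$. Then $\max_{\mathcal K}|q|\le\frac43\sup_{\mathcal S}|q|$.*

*Proof.* Let $\mathbf z$ maximize $|q|$, and take $(1-\tau)\mathbf z+\tau\mathbf z'\in\mathcal S$. By Markov's inequality on the segment from $\mathbf z$ to $\mathbf z'$, the values at $\mathbf z$ and at this point differ by at most $2k^2\tau|q(\mathbf z)|\le|q(\mathbf z)|/4$. ∎

## III. Lower Bound Analysis

We start with a chain that leaks at its first state at a rate proportional to $p$. A change of basis moves the leak to a depth $t$ that depends on $p$. We then build a network with two mirror halves that exchange information only at depth $t$. On an input that is opposite on the two halves, any linear algorithm returns a polynomial in $p$. This polynomial must be small for all $p$ above an exponentially small threshold, yet close to one at $p=0$.

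Fix a large integer $h$, and choose parameters in one of two ways:

$$\text{(W)}\quad \Lambda=h^{1/4},\ \ \omega=\frac1{h\Lambda^2};\qquad\qquad\text{(E)}\quad\Lambda=2,\ \ \omega=1 .$$

### A. A Perturbed Chain

Let $M=1000$ and $\varphi=M/4-2/\Lambda$. Put $\mu_0=M-4/\Lambda$, $\mu_h=M+4/\Lambda$, and $\mu_s=M$ for $0<s<h$. Then $1/5\le\varphi/\mu_s\le1/4$.

For $0\le s\le h$, let $T_s(p)$ act on vectors $(f_0,\dots,f_h)^\top$ by changing only coordinate $s$, to

$$f_s+\frac{\varphi}{(\Lambda-1)\mu_s}\Big(\Lambda(f_{s-1}-f_s)+(f_{s+1}-f_s)\Big).$$

Here $f_{h+1}:=f_h$ and $f_{-1}:=(1-p(\Lambda-1)/\Lambda)f_0$. Each $T_s(p)$ is affine in $p$, and $T_s(0)\mathbf 1=\mathbf 1$.

Now fix $p\in[\omega\Lambda^{-h},\omega/\Lambda]$. Let $t\in\{1,\dots,h\}$ be the largest integer with $p\Lambda^t\le\omega$, and define

$$u_s=1+p\big(\Lambda^{\min(s,t)}-1\big)\in[1,1+\omega],\qquad U=\operatorname{diag}(u_s),\qquad \hat T_s=U^{-1}T_s(p)U .$$

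Substitution shows that $T_s(p)\mathbf u=\mathbf u$ for $s\ne t$. It also shows that $T_t(p)$ multiplies $u_t$ by $1-\lambda$, where

$$\lambda=\frac{\varphi p\Lambda^t}{\mu_tu_t}\ge\frac{\omega}{10\Lambda}.$$

Thus $\hat T_s$ differs from the identity only in row $s$, and this row sums to $1-[s=t]\lambda$. Its entries in positions $s-1,s,s+1$, when these positions exist, are at least

$$1/10,\qquad 1/4,\qquad 1/(5\Lambda). \tag{2}$$

Define $\nu_s=\zeta\mu_su_s^2$, with $\zeta$ chosen so that $\sum_s\nu_s=M(h+1)$. For $1\le s\le h$, put $\varphi_s=\zeta\varphi u_{s-1}u_s$ and $\mathbf d_s=\varphi_s(\mathbf e_{s-1}-\mathbf e_s)$. Set $\mathbf d_0=\mathbf d_{h+1}=\mathbf 0$. Then

$$(1+\omega)^{-2}\le\nu_s/\mu_s,\ \varphi_s/\varphi\le(1+\omega)^2,\qquad\varphi_s\le\nu_s/4. \tag{3}$$

Multiplying the off-diagonal entries of row $s$ by $\nu_s$ gives $\Lambda\varphi_s/(\Lambda-1)$ and $\varphi_{s+1}/(\Lambda-1)$. Hence the row vector $\boldsymbol\nu$ satisfies

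$$\boldsymbol\nu\hat T_s+[s=t]\lambda\nu_t\mathbf e_t=\boldsymbol\nu+\frac{\Lambda\mathbf d_s-\mathbf d_{s+1}}{\Lambda-1}. \tag{4}$$

### B. Integer Multiplicities

We would like $\nu_s$ agents to represent state $s$, but $\nu_s$ is not an integer, and rounding would destroy the exact dependence on $p$. We therefore let a few agents represent mixtures of adjacent states.

A *type* is a probability row vector in $\mathbb R^{h+1}$ or the negative of one. Distinct types may be equal as vectors. A type $\mathbf y$ is *active at $s$* if $y_s\ne0$. Let $\bar n=2M(h+1)$.

**Lemma 3.** *There are a finite set of types containing all $\pm\mathbf e_s$, integer multiplicities $m_0,\dots,m_{h+1}$ with $m_0=m_{h+1}=:m$, and stochastic kernels $Q_0,\dots,Q_h$ on the types. All are symmetric under negation, and they satisfy:*

(a) *$1\le m_s(\mathbf y)\le6M$ and $\sum_{\mathbf y}m_s(\mathbf y)=\bar n$;*

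(b) *$\Lambda m_s=m_{s+1}+(\Lambda-1)\,mQ_s$;*

(c) *$\sum_{\mathbf y'}Q_s(\mathbf y,\mathbf y')\mathbf y'=\mathbf y\hat T_s$;*

(d) *$Q_s$ fixes inactive types, and $Q_s(\mathbf y,\mathbf e_s)>0$ for positive active $\mathbf y$. Only $Q_t$ changes signs, and $Q_t(\mathbf y,\pm\mathbf e_t)>0$ for all $\mathbf y$ active at $t$;*

(e) *at most ten types are active at each $s$, and for $s<h$ some type is active at both $s$ and $s+1$;*

(f) *all nonzero entries of $Q_s$ are $\Omega(\omega/\Lambda^2)$.*

*Proof.* For $1\le s\le h$, choose $\alpha_s,\beta_s\in[\frac1{2\Lambda},\frac3{2\Lambda}]$ so that

$$\varphi_s+2\alpha_s\qquad\text{and}\qquad\sum_{r<s}\nu_r+2\alpha_s+2\beta_s \tag{5}$$

are integers. In case (E), this is possible because the interval has length $1/2$. In case (W), set the two numbers equal to $M/4$ and $Ms$. By (3), both $\alpha_s$ and $\beta_s$ are then $1/\Lambda+O(h\omega)=1/\Lambda+O(\Lambda^{-2})$, as required.

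The positive types are the *pure* types $\mathbf e_s$ and the *mixed* types

$$\mathbf g_s=(1-\alpha_s)\mathbf e_{s-1}+\alpha_s\mathbf e_s,\qquad\mathbf g_s'=(1-\beta_s)\mathbf e_{s-1}+\beta_s\mathbf e_s .$$

This gives (e). We define everything on positive types and extend by symmetry. Below, $\sum^+$ runs over positive types.

Give each mixed type multiplicity $m=2$, and determine $m(\mathbf e_s)$ from $\sum^+m(\mathbf y)\mathbf y=\boldsymbol\nu$. The partial sums of the $m(\mathbf e_s)$ are integers, by (5) and the normalization of $\boldsymbol\nu$. Moreover, $m(\mathbf e_s)\ge\nu_s-8\ge241$.

For $1\le s\le h$, let $j_s=\varphi_s+2\alpha_s-2>0$. Obtain $m_s$ from $m$ by adding $j_s$ copies of $\mathbf e_{s-1}$ and two of $\mathbf g_s$, and removing $j_s+2$ copies of $\mathbf e_s$. Then (a) follows from (3), and

$${\sum}^+m_s(\mathbf y)\mathbf y=\boldsymbol\nu+\mathbf d_s. \tag{6}$$

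Put $w_s=(\Lambda m_s-m_{s+1})/(\Lambda-1)$. We have $w_s(\mathbf g_s)\in[4,6]$ and $w_s(\mathbf g_{s+1})\in\{0\}\cup[1,2]$, while $w_s=2$ on the other positive mixed types. Let $\mathbf r$ be the sum of $w_s(\mathbf g)\mathbf g$ over the positive mixed types active at $s$. Its entries are at most $12$, and $r_{s+1}\le6/\Lambda$.

Let $Q_s$ fix inactive types. For active mixed $\mathbf g$ and existing $j\in\{s-1,s,s+1\}$, define

$$Q_s(\mathbf g,\mathbf e_j)=(\mathbf g\hat T_s)_j,\qquad Q_s(\mathbf e_s,\mathbf g)=\frac{w_s(\mathbf g)}{m(\mathbf e_s)},\qquad Q_s(\mathbf e_s,\mathbf e_j)=(\mathbf e_s\hat T_s)_j-\frac{r_j}{m(\mathbf e_s)} .$$

When $s=t$, the row of $\mathbf y$ lacks mass $\lambda y_t$. Add half of this mass to $\mathbf e_t$ and half to $-\mathbf e_t$. The kernel is now stochastic and satisfies (c).

By (2), $Q_s(\mathbf e_s,\mathbf e_j)\ge1/(10\Lambda)$. Active positive types have $y_s\ge1/(2\Lambda)$. Together with (2) and the bound on $\lambda$, this proves (d) and (f).

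It remains to show $mQ_s=w_s$. This holds on mixed types by construction. By symmetry, (4) and (6),

$${\sum}^+(mQ_s)(\mathbf y)\mathbf y=\boldsymbol\nu\hat T_s+[s=t]\lambda\nu_t\mathbf e_t={\sum}^+w_s(\mathbf y)\mathbf y .$$

The $\mathbf e_j$ are linearly independent, so equality holds on pure types too. ∎

### C. General Weights

Form classes $H_0,\dots,H_{h+1}$, $O_0,\dots,O_h$ and $K_1,\dots,K_h$, each with $\bar n$ agents. Write $K_0=H_0$ and $K_{h+1}=H_{h+1}$.

The agents of $H_s$ carry types with multiplicities $m_s$. The classes $O_s$ and $K_s$ are numbered and typed as copies of $H_0$. Types and numbers belong to the proof and are unknown to the agents. For $0\le s\le h$, each agent of $O_s$ and of $K_{s+1}$ has a single out-edge, to the agent of $K_s$ with the same number.

In case (W), the remaining edges leave the classes $H_s$, $s\le h$. An agent of type $\mathbf y'$ in $H_s$ sends

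- weight $1/(\Lambda m_s(\mathbf y'))$ to each agent of type $\mathbf y'$ in $H_{s+1}$;
- weight $(1-1/\Lambda)Q_s(\mathbf y,\mathbf y')/m_s(\mathbf y')$ to each agent of type $\mathbf y$ in $O_s$.

By Lemma 3(b), the resulting $B$ is column-stochastic. Its row sums are $1/\Lambda$, $1-1/\Lambda$ or $2$, according to the class. Normalize its rows to obtain $A$. The partition is regular, and its quotient is irreducible and independent of $p$.

The network is strongly connected. Indeed, every agent is reachable from $H_0$. By Lemma 3(d), the agents of $H_0$ with positive types active at $s$ are all reachable from one agent of $H_s$. By (e), these groups overlap for consecutive $s$. The same holds for negative types, and $Q_t$ joins the two signs. Lemma 1(b) now applies.

For each edge $C'\to C$ of the quotient, the $(C,C')$ blocks of $A$ and $B$ are multiples of one row-stochastic matrix $\Pi_{CC'}$. Let $R_s$, $s\le h$, be the product of these matrices along the route $H_0\to\dots\to H_s\to O_s$. Let $R_{h+1}$ be the product along $H_0\to\dots\to H_{h+1}$. If $\Phi$ is the matrix whose rows are the types in $H_0$, Lemma 3(c) gives

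$$R_s\Phi=\Phi\hat T_s\quad(s\le h),\qquad R_{h+1}\Phi=\Phi. \tag{7}$$

For a vector $\boldsymbol\xi$ on $H_0$, define an input $\operatorname{ext}(\boldsymbol\xi)$ on the whole network as follows. It equals $\boldsymbol\xi$ on $H_0$. On $K_s$, $1\le s\le h$, it copies the values on $O_s$. Every other class $C$ has a unique predecessor $C'$, and its values are obtained by applying $\Pi_{CC'}$.

**Lemma 4.** *Fix a linear algorithm and a round $k$. There is a polynomial $\Psi$ in noncommuting variables, of degree at most $k$ and depending only on the algorithm, $k$ and the quotient, such that the outputs on $H_0$ for the input $\operatorname{ext}(\boldsymbol\xi)$ are $\Psi(R_0,\dots,R_{h+1})\boldsymbol\xi$.*

*Proof.* By Lemma 1(a), the coefficients in (1) depend only on the classes, the round and the quotient. Unrolling (1) expresses the outputs on $H_0$ as a linear combination of terms

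$$\Pi_{C_0C_1}\cdots\Pi_{C_{j-1}C_j}\mathbf c|_{C_j},\qquad C_0=H_0,\quad j\le k .$$

By the definition of $\operatorname{ext}$, each class sequence can be prolonged until it reaches $H_0$ without changing the term. Split it at its visits to $H_0$. There are at most $k$ pieces, and each contributes one of the $R_s$. ∎

Define, with $\mathbf e_0$ selecting the first coordinate,

$$q(p)=\mathbf e_0\Psi\big(T_0(p),\dots,T_h(p),I\big)\mathbf 1,\qquad\boldsymbol\xi_p=\Phi U^{-1}\mathbf 1 .$$

The polynomial $q$ has degree at most $k$. Since $T_s(0)\mathbf 1=\mathbf 1$, its value $q(0)=\Psi(1,\dots,1)$ is the output on $H_0$ for the input $\mathbf 1$. By (7) and $u_0=1$, an agent of type $\mathbf e_0$ in $H_0$ responds to $\operatorname{ext}(\boldsymbol\xi_p)$ with

$$\mathbf e_0\Psi(\hat T_0,\dots,\hat T_h,I)U^{-1}\mathbf 1=\mathbf e_0U^{-1}\Psi(T_0(p),\dots,T_h(p),I)\mathbf 1=q(p). \tag{8}$$

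The depth $t$ has disappeared from this expression.

**Theorem 1.** *There is $c>0$ such that the following holds for all large $N$. Under Assumption 2, for every linear algorithm and every $k\le N^{c\sqrt N}$, the algorithm fails at round $k$ on some network in $\mathcal W_N$. This remains true if the agents know $n$.*

*Proof.* All the networks above have $n=6M(h+1)^2$. By Lemma 3(a),(f), their nonzero weights are $\Omega(\omega/\Lambda^2)=\Omega(h^{-2})$. They therefore belong to $\mathcal W_N$ for some $h=\Theta(\sqrt N)$.

Suppose the algorithm fails on none of them at round $k$. The input $\operatorname{ext}(\boldsymbol\xi_p)$ has entries in $[-1,1]$, and mean zero by symmetry. The two inputs $\mathbf 1\pm\operatorname{ext}(\boldsymbol\xi_p)$ give $|q(0)\pm q(p)-1|\le1/4$. Hence

$$q(0)\ge\tfrac34,\qquad|q(p)|\le\tfrac14\quad\text{for }\omega\Lambda^{-h}\le p\le\omega/\Lambda .$$

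If $8k^2\le\Lambda^{h-1}$, Lemma 2 on $[0,\omega/\Lambda]$, with $\tau=\Lambda^{1-h}$, gives $|q(0)|\le1/3$. This is a contradiction. Thus $k>h^{(h-1)/8}/\sqrt8=N^{\Omega(\sqrt N)}$. ∎

### D. Uniform Weights

In case (E), we simulate the real entries of $Q_s$ by layers of unweighted edges.

A *mixer* with parameters $L,P$, where $L$ is a power of two, joins $\bar n$ inputs to $\bar n$ outputs in three stages.

1. Binary out-trees make $2L$ copies of each input. We group them into $L$ twin pairs, called *wires*.
2. There follow $4P$ layers. In each, the agents of the previous layer are grouped into pairs, and both members of a pair send to the same two new agents.
3. Binary in-trees, each with $L$ wires as its leaves, end at the outputs.

Each layer is a class, with constant in- and out-degree at most two. The *matrix* of the mixer is the map from inputs to outputs obtained when every agent averages its in-neighbors. A layer of the second stage can replace any disjoint pairs of wires by their averages. It leaves any other wire unchanged by pairing its twins.

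**Lemma 5.** *Fix constants $b_0,\kappa>0$, and let $P$ be an odd power of two. Let $D^*$ be doubly stochastic and, up to row and column permutations, block diagonal with blocks of size at most $b_0$. Suppose every block has a column without zeros, and all nonzero entries are at least $\kappa$. Then there are*

- *a number $L=O(\log P)$, depending only on $P,b_0,\kappa$;*
- *a set $\Theta\subseteq[-1,1]$ meeting every closed subinterval of length $2^{1-P}$;*
- *an affine map $\boldsymbol\vartheta\mapsto D(\boldsymbol\vartheta)$ on a cube $[-1,1]^r$, whose range contains $D^*$,*

*such that, for $\boldsymbol\vartheta\in\Theta^r$, the matrix $D(\boldsymbol\vartheta)$ belongs to a mixer with parameters $L,P$ and has the zero pattern of $D^*$.*

*Proof.* We first mix two values in an adjustable proportion. By affine invariance, call them $+1$ and $-1$.

A *cell* starts with five wires of each value. After $j$ steps it holds four wires of value $\gamma_j=(3/4)^j$, four of value $-\gamma_j$, and two of values $y_j,-y_j$. Initially $y_0=\pm1$, as we choose. A step uses four layers:

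- Average $y_j$ with a wire $\pm\gamma_j$, and $-y_j$ with a wire of the opposite sign. This gives two wires each of $y_{j+1}=(y_j\pm\gamma_j)/2$ and $-y_{j+1}$.
- Average one wire $y_{j+1}$ with one wire $-y_{j+1}$, giving two zeros.
- Add one zero to each remaining group of three wires, and equalize each group in two layers.

Every $z$ with $|z|\le2\gamma_j$ is within $2^{-j}$ of an attainable $y_j$. This is clear for $j=0$. For the induction step, take $0\le z\le2\gamma_{j+1}$ and approximate $2z-\gamma_j\in[-\gamma_j,2\gamma_j]$. Negative $z$ are symmetric.

Run cells for $1,2,4,\dots,P$ steps in parallel. The first covers $[-1,1]$. Since $2\gamma_{2j}\ge2^{-j}$, each further cell can correct the error left by the preceding ones. The sum $\vartheta$ of their final values $y$ therefore approximates any point of $[-1,1]$ within $2^{-P}$. Let $\Theta$ be the set of attainable sums in $[-1,1]$.

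Place the wire $y$ of each cell, together with two wires $\gamma$ and two wires $-\gamma$, in a first group. Place the rest in a second group. The resulting *valve* consumes $l=5(1+\log_2P)$ wires of each value, where $l$ is even. Its first group contains amounts $(l+\vartheta)/2$ and $(l-\vartheta)/2$ of the two values. Its second group contains the reverse amounts.

Now consider a block of $D^*$, and call its full column $*$. For every other column $j$, choose a row $i_j$ in its support. For each remaining support entry $(i,j)$, with $j\ne*$ and $i\ne i_j$, let

$$\Delta_{ij}=(\mathbf e_i-\mathbf e_{i_j})^\top(\mathbf e_j-\mathbf e_*),$$

and choose $\vartheta_{ij}^*\in[-1,1]$ so that $LD^*_{ij}-\vartheta^*_{ij}/2$ is an integer. Summing over all blocks, put

$$Z=LD^*-\tfrac12\sum\vartheta_{ij}^*\Delta_{ij},\qquad D(\boldsymbol\vartheta)=\frac1L\Big(Z+\tfrac12\sum\vartheta_{ij}\Delta_{ij}\Big).$$

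All row and column sums of $Z$ equal $L$, so all its entries are integers. Take $L$ to be the least power of two with $L\kappa\ge b_0^2(l+1)$.

Use one valve for each $\Delta_{ij}$, and subtract $l/2$ from the four corresponding entries of $Z$. What remains is a positive integer on the support of $D^*$, and zero elsewhere. Route these numbers of wires unchanged. The resulting mixer has matrix $D(\boldsymbol\vartheta)$. ∎

**Theorem 2.** *There is $c>0$ such that the following holds for all large $N$. Under Assumption 2, for every linear algorithm and every $k\le2^{c(N/\log N)^{1/3}}$, the algorithm fails at round $k$ on some network in $\mathcal E_N$. This remains true if the agents know $n$.*

*Proof.* Use case (E). Keep the classes of Section III-C and the edges into the $K_s$. Add classes $I_s$ with type multiplicities $w_s=2m_s-m_{s+1}=mQ_s$. Each agent of $H_s$, $s\le h$, sends to two agents of its own type in $H_{s+1}\cup I_s$, so that every recipient has one in-neighbor.

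Define an ideal matrix $D_s^*$ from $I_s$ to $O_s$. Match each inactive output with a separate input of its type. This leaves

$$w'_s(\mathbf y')=\sum_{\mathbf y\text{ active}}m(\mathbf y)Q_s(\mathbf y,\mathbf y')$$

inputs of type $\mathbf y'$. An active output of type $\mathbf y$ gives weight $Q_s(\mathbf y,\mathbf y')/w_s'(\mathbf y')$ to each of them.

This matrix is doubly stochastic. By Lemma 3, it meets the hypotheses of Lemma 5 with absolute constants, the full columns having types $\pm\mathbf e_s$. With these ideal matrices, (7) and (8) hold.

Choose an odd power of two $P\in[h,4h)$, and join each $I_s$ to $O_s$ by the mixer of Lemma 5. Let $\boldsymbol\vartheta$ collect all valve settings. For every $p$ and every $\boldsymbol\vartheta$ with entries in $\Theta$, we obtain a simple digraph with degrees at most two. These networks have the same quotient and the same size

$$n=O(h\bar nLP)=O(h^3\log h).$$

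The zero patterns are preserved, so the earlier argument proves strong connectivity. Lemma 4 also applies unchanged, with the route to $O_s$ passing through the mixer. The input $\operatorname{ext}(\boldsymbol\xi_p)$ still lies in $[-1,1]^n$. It has mean zero because it does on each $H_s$ and $I_s$, and every mixer layer preserves the mean.

Suppose the algorithm fails on none of these networks at a round $k\le2^{h/2-2}$. Then $q(0)\ge3/4$, as before.

For fixed $p$, the response of an agent of type $\mathbf e_0$ in $H_0$ to $\operatorname{ext}(\boldsymbol\xi_p)$ is a polynomial of degree at most $k$ in $\boldsymbol\vartheta$. Its absolute value is at most $1/4$ whenever all settings lie in $\Theta$. Lemma 2, with $\tau=2^{-P}$, bounds it by $1/3$ on the whole cube. At the ideal settings it equals $q(p)$.

Hence $|q(p)|\le1/3$ on $[2^{-h},1/2]$. A second use of Lemma 2 gives $|q(0)|\le4/9$, a contradiction. Finally, take $h=\Theta((N/\log N)^{1/3})$. ∎

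### E. Optimization

Let $\mathcal X=[-1,1]$ and $f_i(x)=\rho(x-c_i)$, where $\rho(y)=y^2/2$ for $|y|\le1$ and $\rho(y)=|y|-1/2$ otherwise. These costs are convex, with gradients bounded by one.

Near zero, the projection is the identity and $\nabla f_i(x)=x-c_i$. Started at zero, D-DPS and the methods of [6], [7], [9], [10] are therefore differentiable algorithms, as is [8] on $\mathcal E_N$. This remains true with momentum, time averaging, and step-sizes or gains that depend on $N$ and the views.

**Corollary 1.** *Consider any differentiable algorithm satisfying Assumption 2, and any round $k$ in the range of Theorem 1 or Theorem 2. There are a network in the corresponding family, an instance of P1 of the above form with $f(0)>f^*$, and an agent $i$ such that*

$$f(x_i^k)-f^*>\tfrac1{16}\big(f(0)-f^*\big).$$

*Proof.* The derivative of the algorithm at zero is linear, so it fails at some network, agent $i$ and input $\mathbf c$ with $\bar c=1$. Use the data $\gamma\mathbf c$. For all small $\gamma>0$, differentiability gives $|x_i^k-\gamma|>\gamma/4$. This also holds if the output at $\gamma=0$ is nonzero.

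The minimizer is $\gamma$, and $f(x)-f^*=\frac n2(x-\gamma)^2$ near zero. The claim follows by convexity. ∎

## IV. Convergence Analysis of a Matching Algorithm

We now show that Theorem 1 cannot be improved. The idea is to eliminate most agents and invert the remaining Laplacian one scale at a time. Recursion is needed only at the $O(\sqrt N)$ scales where components merge.

Let Assumption 1 hold, with arbitrary labels. We may assume that $N$ is large. Put $w=\lceil\sqrt N\rceil$. Notation in this section is independent of Section III.

### A. Elimination

The partitions by views refine with time and stop changing as soon as one step changes nothing. The partition at time $N-1$ is therefore regular. The view $\sigma_i^{2N}$ contains every $\sigma_j^N$, so after $2N$ rounds every agent knows its class and the quotient.

It then knows the fractions $|C|/n$ and the vector $\mathbf v$ of Lemma 1. Normalize $\max_iv_i=1$. Since $v_i\ge v_j/N$ along edges, $v_i\ge N^{-N}$. From now on, the agents can multiply by $B$ in one round and scale classes for free.

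Choose a smallest class as a root. Group the classes by their directed distance to the root in the quotient, modulo $w$. Let $D$ consist of the root and a group with the fewest agents, and let $S$ contain the other agents. Every class reaches $D$ within $w$ quotient edges.

For a nonnegative class-constant vector, each quotient edge carries at least a fraction $N^{-2}$ of its source's mass. Consequently,

$$\mathbf 1^\top (B_{SS})^j\mathbf 1\le N(1-N^{-2w})^{\lfloor j/w\rfloor}. \tag{9}$$

For $0\le r\le N$, put $\theta_r=N^{-8r}$, $V=\operatorname{diag}(\mathbf v)$, and $F_r=B\operatorname{diag}(v_j[v_j>\theta_r])$. Thus $F_0=0$ and $F_{N-1}=F_N=F:=BV$. Define

$$Y_r=\big((V-F_r)_{SS}\big)^{-1},\qquad W_r=(F_r)_{DD}+(F_r)_{DS}Y_r(F_r)_{SD},$$

$$L_r=V_{DD}+\theta_rI-W_r,\qquad G_r=L_r^{-1}.$$

By (9), a truncated Neumann series applies $Y_r$ with error $\epsilon\le1/2$ in $N^{O(\sqrt N)}\log(1/\epsilon)$ rounds. The matrices $W_r$ are nonnegative and nondecreasing in $r$. All these matrices preserve class-constant vectors, and their action on such vectors is determined by the quotient.

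Let $\mathcal P_r$ partition $D$ according to the undirected components of the graph of $F_r$. Let $\mathcal U_r$ be the space of vectors that are constant on each intersection of a class with a block of $\mathcal P_r$.

The partition changes at most $2w$ times. If the root has at most $w$ agents, this follows from $|D|\le2w$. Otherwise there are fewer than $w$ classes, so $F_r$ itself changes fewer than $w$ times.

**Lemma 6.** *For $r<s$, let $E_{rs}=L_r-L_s\ge0$ and $X_{rs}=E_{rs}G_r$. Then:*

(a) *$G_r\ge0$. In both the $1$- and $\infty$-norms, $\|G_r\|\le1/\theta_r$ and $\|E_{rs}\|\le2N\theta_r$;*

(b) *$\|X_{rs}\|_1\le1$ and $\|X_{r,r+1}\|_1\le1-1/(2N^9)$;*

(c) *$G_{e+1}\mathbf b$ is within $1$-distance $2N^{-2}\|\mathbf b\|_1/\theta_{e+1}$ of a vector constant on the blocks of $\mathcal P_e$;*

(d) *if $s>e+1$ and $\mathcal P_e=\mathcal P_s$, then $X_{e+1,s}$ at least halves the $1$-distance to $\mathcal U_s$.*

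*Proof.* The matrix $V-F_r$ has nonnegative row and column sums. The vector $\mathbf l=(V-F_r)\mathbf 1$ has total at most $N\theta_r$. Block elimination gives

$$(L_r-\theta_rI)\mathbf 1=\mathbf l_D+(F_r)_{DS}Y_r\mathbf l_S,$$

where $(F_r)_{DS}Y_r$ is column-substochastic. The transposed identity holds as well. Hence every row and column sum of $L_r$ is at least $\theta_r$, and its entries total at most $2N\theta_r$. Its off-diagonal entries are nonpositive, so (a) follows.

For (b), use $X_{rs}=I-L_sG_r\ge0$ and $\mathbf 1^\top L_s\ge\frac{\theta_s}{2N\theta_r}\mathbf 1^\top L_r$.

For (c), let $r=e+1$ and $\mathbf y=G_r\mathbf b$. Extend $\mathbf y$ to $S$ by $\mathbf y_S=Y_r(F_r)_{SD}\mathbf y_D$. Then

$$\frac{\|\mathbf b\|_2^2}{\theta_r}\ge\mathbf y_D^\top L_r\mathbf y_D\ge\frac12\sum_{i,j}(F_r)_{ij}(y_i-y_j)^2 .$$

Two agents in one block of $\mathcal P_e$ are joined by at most $N$ edges, each with $(F_r)_{ij}\ge\theta_e/N$. By Cauchy–Schwarz, their values differ by at most $\sqrt2N\|\mathbf b\|_2/\sqrt{\theta_e\theta_r}$. Summing over $D$ gives (c), since $\sqrt{\theta_e\theta_r}=N^4\theta_r$.

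Finally, $G_{e+1}$ and $E_{e+1,s}$ preserve $\mathcal U_s$. By (a) and (c), their product multiplies the distance to $\mathcal U_s$ by at most $4/N$. ∎

### B. Approximate Inverses

Call a matrix *$s$-faithful* if it is nonnegative, is block diagonal for $\mathcal P_s$, and acts like $G_s$ on class-constant vectors. Such a matrix equals $G_s$ on $\mathcal U_s$ and has $\infty$-norm at most $1/\theta_s$.

The matrices $G_s$ and $(I+W_s)^N$ have the same zero pattern. Rescale each class block of the latter to have the row sums of the corresponding block of $G_s$. This gives an $s$-faithful matrix $G_s^{[0]}$.

Let $J=2N^{12}$. Define $G_s^{[d+1]}\mathbf b$ by the following procedure:

1. Start with $\mathbf y=\mathbf 0$.
2. For $r=0,\dots,s-1$, repeat $J$ times: add $G_r^{[d]}\mathbf b$ to $\mathbf y$, then replace $\mathbf b$ by $E_{rs}G_r^{[d]}\mathbf b$.
3. Return $\mathbf y+G_s^{[0]}\mathbf b$.

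The identity $G_s=G_r+G_sX_{rs}$ shows that this procedure would return exactly $G_s\mathbf b$ if all inverses were exact. Applied to class-constant vectors, it shows inductively that every $G_s^{[d]}$ is $s$-faithful.

**Lemma 7.** *For $d=6w+3$, we have $\theta_N\|G_N^{[d]}-G_N\|_\infty\le N^{O(\sqrt N)}e^{-N^3}$.*

*Proof.* Call $e$ a *change* if $e=0$ or $\mathcal P_e\ne\mathcal P_{e-1}$. Let $\chi(s)$ count the $r\in\{1,\dots,s\}$ for which one of $r,r-1,r-2$ is a change. Then $\chi(N)\le6w+3$.

Let $\epsilon_d$ be the maximum of $\theta_s\|G_s^{[d]}-G_s\|_\infty$ over $s$ with $\chi(s)\le d$. For $s=0$ the error is always zero, because $\mathcal U_0$ is the whole space. In particular, $\epsilon_0=0$.

Take $s\ge1$ with $\chi(s)\le d+1$, and let $e\le s$ be the last change. Put $r^*=s-1$ if $s\le e+2$, and $r^*=e+1$ otherwise. In both cases $\chi(r^*)\le d$.

Compare the procedure with its exact version through the end of loop $r^*$, for $\|\mathbf b\|_\infty\le1$. By Lemma 6(b) or (d), the exact residual is then within $Ne^{-N^3}$ of $\mathcal U_s$.

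Each factor $E_{rs}G_r^{[d]}$ used so far differs from $X_{rs}$ by at most $2N\epsilon_d$ in $\infty$-norm. A product of exact or approximate factors is nonnegative and has the row sums of the exact product. Its $\infty$-norm is thus at most $N$, by Lemma 6(b). Telescoping over at most $NJ$ factors shows that the residuals differ by at most $2N^4J\epsilon_d$. Each term added to $\mathbf y$ differs by at most $3N^4J\epsilon_d/\theta_s$.

The remaining loops and the final step together apply an $s$-faithful matrix to the residual. However inaccurate that matrix is elsewhere, it equals $G_s$ on $\mathcal U_s$ and has norm at most $1/\theta_s$. Adding the errors gives

$$\epsilon_{d+1}\le N^{30}\epsilon_d+2Ne^{-N^3}.$$

Iterating proves the claim. ∎

### C. Convergence Rate

**Theorem 3.** *Under Assumptions 1 and 2, there is a linear algorithm, using exact real arithmetic and unrestricted memory, with the following property. For every $\delta\in(0,1/2]$ and every $k\ge N^{O(\sqrt N)}\log(1/\delta)$,*

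$$\max_i|x_i^k-\bar c|\le\delta\|\mathbf c\|_\infty .$$

*In particular, the optimal worst-case averaging time of linear algorithms on $\mathcal W_N$, at accuracy $\delta=1/8$, is $N^{\Theta(\sqrt N)}$.*

*Proof.* Let $I_D$ be the coordinate projection onto $D$, and let $Z=(V-F+\theta_NI_D)^{-1}$. Its four blocks are

$$G_N,\qquad G_NF_{DS}Y_N,\qquad Y_NF_{SD}G_N,\qquad Y_N+Y_NF_{SD}G_NF_{DS}Y_N .$$

The vector $(I-(V-F)Z)\mathbf c$ vanishes on $S$. On $D$ it equals $\theta_NG_N(\mathbf c_D+F_{DS}Y_N\mathbf c_S)$.

Both $F_{DS}Y_N$ and $\theta_NG_N$ are column-stochastic, and $\mathcal P_{N-1}$ has one block. By Lemma 6(c), the map $I-(V-F)Z$ therefore multiplies the $1$-norm of zero-sum vectors by at most $4/N^2\le1/8$.

Form $\tilde Z$ by replacing $G_N$ with $G_N^{[6w+3]}$ and truncating every $Y_r$. By Lemma 7, the first replacement causes error at most $N^{O(N)}e^{-N^3}$.

For the second, note that the recursion is an expression of sums and products with $N^{O(\sqrt N)}$ leaves. Every leaf has norm at most $N^{O(N^2)}$. This includes the rescaling constants in $G_s^{[0]}$, because nonzero entries of $W_s$ are at least $N^{-2N}$. An error $\epsilon\le1$ in the $Y_r$ thus changes the result by at most $\epsilon\exp(N^{O(\sqrt N)})$. By (9), truncation after $N^{O(\sqrt N)}$ terms suffices.

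We obtain a matrix $X=I-(V-F)\tilde Z$ that the agents apply in $N^{O(\sqrt N)}$ rounds. It preserves sums exactly, and multiplies the $1$-norm of zero-sum vectors by at most $1/4$. Hence

$$\|X^j\mathbf c-\bar c\,X^j\mathbf 1\|_1\le2N4^{-j}\|\mathbf c\|_\infty .$$

The vector $X^j\mathbf 1$ is class-constant, known to all agents, and sums to $n$. Some class therefore has an entry at least one. Its agents divide their entries of $X^j\mathbf c$ by that number.

The other agents obtain these estimates within $N$ rounds, along a spanning out-tree of the quotient, by averaging over in-neighbors in the parent class. This does not increase the error. Repeat for $j=1,2,\dots$, holding the latest estimate as the output. Taking $j=O(\log(N/\delta))$ proves the bound. The last statement follows from Theorem 1. ∎

## V. Conclusions

For deterministic anonymous algorithms that are linear or differentiable in the data, one-way communication rules out polynomial dependence on the network size. Negative weights, memory and data-independent tuning do not change this. When general weights are seen through weighted sums, the optimal time for linear averaging is $N^{\Theta(\sqrt N)}$. On uniformly weighted digraphs of degree at most two, it lies between $2^{\Omega((N/\log N)^{1/3})}$ and $N^{O(\sqrt N)}$, and closing that gap remains open.

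The restriction on the algorithms is necessary. If inputs are treated as labels, the first step of Section IV-A yields the exact mean in $2N$ rounds, as in [14], by testing inputs for equality. A method with a polynomial worst-case guarantee on these families must therefore use something outside our model, such as identifiers, randomness, or operations that are not differentiable in the data.
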